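# Monotonicity is necessary for gain-independent stability of a distributed generalized Nash equilibrium seeking algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the games in which the extremum seeking algorithm of Xiao, Cai and Wei is stable however its gains are chosen. We consider scalar strategies, one shared equality constraint and no local constraints, and we analyze the averaged system with frozen dither amplitudes. For a quadratic game on any given connected undirected graph, this system is exponentially stable for all player gains and all consensus gains if and only if the game is monotone and satisfies two explicit nondegeneracy conditions. Every nonmonotone quadratic game is destabilized by nearly equal player gains when the consensus gain is small. It can also be destabilized at any prescribed consensus gain if the multipliers are relayed along a long path of stubborn players. When both the graph and the consensus gain are fixed, some nonmonotone games are stable for all player gains, but deciding this property is coNP-hard, even for triangular, diagonally dominant games. The instabilities produce arbitrarily large excursions of the original algorithm when the dither is fast and the amplitude adaptation is slow.

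**Index Terms.** Distributed algorithms, extremum seeking control, generalized Nash equilibrium, monotone games, converse theorems.

## I. Introduction

Agents that compete for a common resource, such as power, bandwidth or market demand, are often modeled as players of a game with a shared constraint. The desired operating point is a generalized Nash equilibrium (GNE). In a distributed implementation each agent selects its own gain, so it matters which games remain stable under every such selection.

Two kinds of assumptions are common in equilibrium seeking. The first is monotonicity. Distributed primal-dual algorithms with multiplier consensus converge in strongly monotone games [2], [3], and passivity-based modifications extend them to merely monotone games [4]. Strong monotonicity also underlies the model-free GNE algorithm in [5]. The second is diagonal dominance, which was used in [6] for extremum seeking in games without shared constraints. A dominance condition also governs the asynchronous learning studied in [7].

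Xiao, Cai and Wei [1] combined extremum seeking with multiplier consensus and considered both assumptions. In their algorithm, the effective gain of a player is proportional to the square of its dither amplitude, and each player adapts this amplitude separately. The gains therefore change during operation. This leads to our question: *for which games is the algorithm stable for all gains?*

Without the shared constraint, this is the D-stability problem of Arrow and McManus [8]; see [9], [10]. Monotonicity is far from necessary there, since every triangular or strictly diagonally dominant matrix with positive diagonal qualifies. We show that one shared constraint, enforced by multiplier consensus, changes the answer. We know of no earlier converse theorem for such an algorithm. Table I gives a comparison.

**Table I. Conditions on the game in related results**

| Work | Shared constraint | Condition | Shown necessary |
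|---|---|---|---|
| [6] | no | diagonal dominance | no |
| [2], [3], [5] | yes | strong monotonicity | no |
| [4] | yes | monotonicity, with compensators | no |
| [1] | yes | strong monotonicity or diagonal dominance | no |
| this paper | yes | monotonicity | yes, for stability at all gains |

Our contributions concern scalar strategies without local constraints and, unless stated otherwise, the averaged system with frozen amplitudes.

1) For quadratic games, we give a necessary and sufficient condition for exponential stability at all gains. It is the same on every connected graph. For continuously differentiable pseudo-gradients, Lyapunov stability for all gains, demands and linear cost terms is equivalent to monotonicity.

2) We prove that a large consensus gain does not remove the need for monotonicity when the network is unknown and may contain stubborn players.

3) For a fixed graph and consensus gain, we prove that stability for all player gains is coNP-hard to decide, and we give a sufficient condition for quadratic Cournot games. We also show that diagonal dominance does not ensure the averaged stability asserted in the proof of [1, Theorem 2].

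The closest idea is the converse passivity theorem: a system that is stable against every passive environment must be passive [11], [12]. That argument is free to construct the environment. In our main theorem the network is prescribed, and only $N+1$ positive numbers can be chosen.

Section II formulates the problem, and Section III contains the main results. Section IV treats fixed consensus gains and stubborn players. Examples and conclusions follow in Sections V and VI.

## II. Problem Formulation

### A. Notations

The symbol $\mathbf 1$ denotes a vector of ones, $\|\cdot\|$ the Euclidean or spectral norm, $x^H$ the conjugate transpose and $\mathrm i$ the imaginary unit. A matrix is *Hurwitz* if all its eigenvalues have negative real part. It is *unstable* if some eigenvalue has positive real part.

The communication graph is undirected and connected, with $N\ge2$ nodes and unit weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and real orthonormal eigenvectors $v_1=\mathbf 1/\sqrt N,v_2,\dots,v_N$. The pseudoinverse of $L$ is $L^+$.

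### B. Problem Formulation

Player $i$ chooses $x_i\in\mathbb R$ to minimize $J_i(x)$ subject to $\mathbf 1^Tx=\mathbf 1^Td$. The pseudo-gradient $F$ has components $F_i=\partial J_i/\partial x_i$. We seek a solution of
$$F(x^*)+\bar\mu\mathbf 1=0,\qquad \mathbf 1^Tx^*=\mathbf 1^Td .$$
Such a point is a variational GNE when each $J_i$ is convex in $x_i$ [13]. The algorithm of [1] is
$$
\begin{aligned}
x_i&=\hat x_i+a_i\sin(w_it),&
\dot{\hat x}_i&=-k_ia_iJ_i(x)\sin(w_it)-\tfrac12k_ia_i^2\mu_i,\\
\dot\mu_i&=\hat x_i-d_i-\alpha(L\mu)_i-z_i,&
\dot z_i&=\alpha(L\mu)_i,\\
\dot a_i&=\delta w_{li}\big(b_i(J_i(x)-\eta_i)-a_i\big),&
\dot\eta_i&=w_{hi}(J_i(x)-\eta_i),
\end{aligned}\tag{1}
$$
with $\mathbf 1^Tz(0)=0$. The constants $k_i,b_i,w_{li},w_{hi},\alpha$ are positive, and $\delta\ge0$ is small. We take $w_i=w\bar w_i$, where the $\bar w_i$ are distinct positive integers.

Freezing the amplitudes and averaging gives
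$$
\dot x=-K(F(x)+\mu),\qquad \dot\mu=x-d-\alpha L\mu-z,\qquad \dot z=\alpha L\mu,\tag{2}
$$
where $z\in\mathbf 1^\perp$ and $K=\operatorname{diag}\{k_ia_i^2/2\}$. This average is exact for quadratic costs (see Theorem 2). For other smooth costs it is the leading-order model at small amplitudes. Throughout, $K$ is a positive diagonal matrix of *player gains*, and $\alpha$ is the *consensus gain*.

For quadratic costs, $F(x)=Dx+f$. It is convenient to allow *stubborn* players, who keep their strategies fixed but still update $\mu_i$ and $z_i$. Suppose that $n\ge1$ players are active. Let $x$, $K$ and $D$ refer to these players, and let the columns of $E\in\mathbb R^{N\times n}$ be the unit vectors of their nodes. The linear part of (2) is
$$
\dot x=-K(Dx+E^T\mu),\qquad \dot\mu=Ex-\alpha L\mu-z,\qquad \dot z=\alpha L\mu .\tag{3}
$$
Denote its matrix on $\mathbb R^n\times\mathbb R^N\times\mathbf 1^\perp$ by $\mathcal A(K,\alpha)$. Without stubborn players, $n=N$ and $E=I$.

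**Definition 1.** The matrix $D$ is *monotone* if $q^TDq\ge0$ for all real $q$. It is *regular* if $\begin{bmatrix}D&\mathbf 1\\ \mathbf 1^T&0\end{bmatrix}$ is nonsingular.

Regularity says that the equilibrium equations have exactly one solution.

**Lemma 1.** Zero is an eigenvalue of $\mathcal A(K,\alpha)$ if and only if $D$ is not regular. A number $s\ne0$ is an eigenvalue if and only if some $(x,\mu)\ne0$ satisfies
$$
(sK^{-1}+D)x+E^T\mu=0,\qquad \big(s^2I+\alpha(1+s)L\big)\mu=sEx .\tag{4}
$$
If $s^2I+\alpha(1+s)L$ is invertible, which holds whenever $\operatorname{Re}s\ge0$ and $s\ne0$, this is equivalent to singularity of $sK^{-1}+D+Z(s)$, where
$$
Z(s)=\sum_{k=1}^N\frac{s\,E^Tv_kv_k^TE}{s^2+\alpha\lambda_k(1+s)} .\tag{5}
$$

*Proof:* A null vector has $\mu=c\mathbf 1$, $Dx+c\mathbf 1=0$ and $z=Ex\in\mathbf 1^\perp$. This gives the first claim. For $s\neq 0$, eliminating $z=\alpha L\mu/s$ gives (4), and eliminating $\mu$ gives (5). Invertibility follows from
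$$\operatorname{Re}(s+\alpha\lambda_k+\alpha\lambda_k/s)\ge\alpha\lambda_k\qquad(\operatorname{Re}s\ge0,\ s\ne0).\tag{6}$$
∎

The next lemma is the usual passivity argument (compare [4]), with the boundary cases identified.

**Lemma 2.** Let $D$ be monotone and regular. If $n<N$ or $D\mathbf 1\ne0$, then $\mathcal A(K,\alpha)$ is Hurwitz for all $K$ and $\alpha$.

*Proof:* Suppose that (4) holds with $s\ne0$ and $\operatorname{Re}s\ge0$. Multiply the first equation by $x^H$, substitute the second, and take real parts:
$$
\operatorname{Re}s\,\Big(x^HK^{-1}x+\|\mu\|^2+\frac{\alpha}{|s|^2}\mu^HL\mu\Big)+\operatorname{Re}(x^HDx)+\alpha\mu^HL\mu=0 .
$$
All terms are nonnegative, so $\operatorname{Re}s=0$ and $\mu=c\mathbf 1$. Then $Ex=sc\mathbf 1$ with $c\ne0$, which is impossible if $n<N$. If $n=N$, we obtain $s^2K^{-1}\mathbf 1+sD\mathbf 1+\mathbf 1=0$, whose imaginary part gives $D\mathbf 1=0$. ∎

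## III. Main Results

This section proves the converse of Lemma 2 without stubborn players. It then derives consequences for nonquadratic games and for algorithm (1).

**Theorem 1.** Let $n=N$, and fix any connected graph.

(a) $\mathcal A(K,\alpha)$ is Hurwitz for all $K$ and $\alpha$ if and only if $D$ is monotone, $D$ is regular and $D\mathbf 1\ne0$.

(b) If $D$ is not monotone, there is a positive diagonal $K_1$ such that $\mathcal A(\alpha K_1,\alpha)$ is unstable for all sufficiently small $\alpha>0$. The ratio of the largest to the smallest diagonal entry of $K_1$ can be taken arbitrarily close to one.

The proof uses the relation
$$\ddot\mu+\alpha L\dot\mu+(K+\alpha L)\mu=-KDx,$$
which follows from (3). At small gains, the multipliers form a lightly damped oscillator network with stiffness $K+\alpha L$. We first compute the damping of one mode, allowing stubborn players for later use. We then choose $K$ to give this mode a prescribed shape.

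**Lemma 3.** Let $K_0$ be positive diagonal and $\beta>0$. Suppose that $1$ is a simple eigenvalue of $W=\beta L+EK_0E^T$, with real eigenvector $q$, and set $p=K_0E^Tq$. As $\varepsilon\to0^+$, the matrix $\mathcal A(\varepsilon^2K_0,\varepsilon^2\beta)$ has an eigenvalue
$$
s=\mathrm i\varepsilon-\varepsilon^2\,\frac{p^TDp+\beta q^TLq}{2\|q\|^2}+O(\varepsilon^3).\tag{7}
$$

*Proof:* Put $s=\varepsilon\sigma$ with $\sigma$ near $\mathrm i$, and eliminate $x$ from (4). Then $s$ is an eigenvalue exactly when
$$
T(\sigma,\varepsilon)=\sigma^2I+\beta(1+\varepsilon\sigma)L+E\Big(K_0^{-1}+\frac{\varepsilon}{\sigma}D\Big)^{-1}E^T
$$
is singular. This matrix is analytic near $(\mathrm i,0)$. The matrix $T(\mathrm i,0)=W-I$ is symmetric with kernel spanned by $q$, so its adjugate is $c\,qq^T$ with $c\ne0$. By Jacobi's formula, at $(\mathrm i,0)$,
$$
\partial_\sigma\det T=2\mathrm ic\|q\|^2,\qquad
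\partial_\varepsilon\det T=\mathrm ic\,(\beta q^TLq+p^TDp).
$$
The implicit function theorem gives (7). ∎

*Proof of Theorem 1:* We begin with (b). For $q\in\mathbb R^N$ with no zero entry, define
$$\Delta(q)=\operatorname{diag}\{(Lq)_i/q_i\}.$$
Then $(L-\Delta(q))q=0$.

Let $m(q)$ be the leading principal minor of order $N-1$ of $L-\Delta(q)$. It is a rational function of $q$. Since $\Delta(\mathbf 1)=0$ and the graph is connected, $m(\mathbf 1)>0$. Hence $m$ is defined and nonzero on a dense set.

The set $\{q:q^TDq<0\}$ is open and nonempty. It therefore contains a vector $q$ with no zero entry and $m(q)\ne0$. For this vector, the kernel of $L-\Delta(q)$ is spanned by $q$. Set
$$K_0=I-\beta\Delta(q).$$
Then $W-I=\beta(L-\Delta(q))$, so $1$ is a simple eigenvalue of $W$ with eigenvector $q$. Moreover, $p=q-\beta Lq$. As $\beta\to0$,
$$K_0\to I,\qquad p^TDp+\beta q^TLq\to q^TDq<0 .$$
Fix $\beta$ so small that $K_0$ is positive and as close to $I$ as desired, and that $p^TDp+\beta q^TLq<0$. Lemma 3 with $\varepsilon^2=\alpha/\beta$ proves (b) with $K_1=K_0/\beta$.

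In (a), sufficiency is Lemma 2. Monotonicity is necessary by (b), and regularity is necessary by Lemma 1. If $D\mathbf 1=0$, then $s=\mathrm i$, $x=\mathrm i\mathbf 1$, $\mu=\mathbf 1$ solve (4) with $K=I$, so $\mathcal A(I,\alpha)$ is not Hurwitz. ∎

**Corollary 1.** Let $F:\mathbb R^N\to\mathbb R^N$ be continuously differentiable, and fix a connected graph. The following are equivalent.

(i) $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$.

(ii) For all $f,d\in\mathbb R^N$ and all $K,\alpha$, every equilibrium of (2), with $F$ replaced by $F+f$, is Lyapunov stable.

Under these conditions, an equilibrium is globally asymptotically stable if the Jacobian $D$ of $F$ there is regular and $D\mathbf 1\ne0$.

*Proof:* If (i) fails, the Jacobian is nonmonotone at some point $y$. For $f=-F(y)$ and $d=y$, the point $(y,0,0)$ is an equilibrium. By Theorem 1(b), its linearization is unstable for suitable gains, so (ii) fails.

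Assume (i), and let $(\tilde x,\tilde\mu,\tilde z)$ be the difference of two solutions with strategy components $x$ and $y$. Then
$$
\frac12\frac{d}{dt}\Big(\tilde x^TK^{-1}\tilde x+\|\tilde\mu\|^2+\frac1\alpha\tilde z^TL^+\tilde z\Big)
=-\tilde x^T(F(x)-F(y))-\alpha\tilde\mu^TL\tilde\mu\le0 .\tag{8}
$$
Thus the flow is nonexpansive in a norm, which gives (ii).

Under the last hypothesis, Lemma 2 gives local exponential stability, so the basin of attraction is nonempty and open. By (8) it is also closed. Hence it is the whole state space. ∎

**Theorem 2.** Let the costs be quadratic and $D$ regular, with or without stubborn players. Let $K=\operatorname{diag}\{k_ia_i(0)^2/2\}$, where $a_i(0)>0$ for each active player.

(a) Suppose that $\mathcal A(K,\alpha)$ is Hurwitz and $\delta=0$. For all large $w$, the $(\hat x,\mu,z)$-subsystem of (1) has a locally exponentially stable periodic solution within $O(1/w)$ of the equilibrium.

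(b) Suppose that $\mathcal A(K,\alpha)$ is unstable. Fix $\eta(0)$, and fix $(\hat x,\mu,z)(0)$ outside a certain proper affine subspace. For every $\varrho>0$ there are $T,w_0,\delta_0>0$ such that the solution of (1) exists on $[0,T]$ and satisfies
$$\|\hat x(T)-x^*\|>\varrho\qquad\text{for all }w>w_0,\ 0\le\delta<\delta_0 .$$

*Proof:* Let $\tau=wt$, and let $\xi(\tau)$ be the vector of dithers, which is odd in $\tau$. For fixed amplitudes,
$$J_i(\hat x+\xi)=J_i(\hat x)+\nabla J_i(\hat x)^T\xi+\tfrac12\xi^T\nabla^2J_i\,\xi .$$
After multiplication by $\sin(\bar w_i\tau)$, the first and third terms are odd and have mean zero. The second has mean $a_iF_i(\hat x)/2$. The averaged error system is therefore exactly (3).

We use the averaging theorem for smooth periodic systems [14, Theorem 10.4]. It gives an $O(1/w)$ approximation on bounded intervals of $t$. It also gives an exponentially stable periodic solution within $O(1/w)$ of an exponentially stable equilibrium of the average. This proves (a).

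For (b), take a left eigenvector for an eigenvalue with positive real part, and exclude the initial errors that it annihilates. Every remaining solution of (3) grows exponentially. Its $x$-component is unbounded. Indeed,
$$\tfrac12\tfrac{d}{dt}\big(\|\mu\|^2+\alpha^{-1}z^TL^+z\big)\le\mu^TEx,$$
so bounded $x$ would allow at most linear growth of $(\mu,z)$.

Choose $T$ at which $\|x(T)\|>\varrho+1$. The averaged filter equation is linear in $\eta$, so the full averaged solution with $\delta=0$ exists on $[0,T]$. By averaging and Gronwall's inequality, the solution of (1) differs from it by $O(1/w+\delta)$ on that interval. ∎

**Remark 1.** Theorem 1 does not require strict monotonicity. For example, let $N=3$ and $D_{12}=-D_{21}=1$, with all other entries zero. This matrix satisfies (a). The unconstrained flow $\dot x=-KDx$ has periodic orbits, but (3) is exponentially stable for all gains. The consensus term supplies the damping.

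**Remark 2.** The stability statements concern frozen amplitudes. We do not claim convergence to the GNE as the amplitudes in (1) vanish. A related amplitude law is known to stop at nonoptimal points [15].

## IV. Special Cases

### A. Quadratic Games with a Fixed Consensus Gain

Let $n=N$, and fix the graph and $\alpha$. Write (5) as
$$Z(s)=\frac{\mathbf 1\mathbf 1^T}{Ns}+Y(s).$$
The function $Y$ is analytic near zero, with $Y(0)=0$. By (6), $\|Y(s)\|\le1/(\alpha\lambda_2)$ for $\operatorname{Re}s\ge0$. When $sK^{-1}+D+Y(s)$ is invertible, Lemma 1 and the rank-one determinant formula give the eigenvalue equation
$$
Ns+\mathbf 1^T\big(sK^{-1}+D+Y(s)\big)^{-1}\mathbf 1=0 .\tag{9}
$$
The first lemma describes what happens when all amplitudes are reduced in fixed proportions.

**Lemma 4.** Let $\kappa$ have positive entries. As $\varepsilon\to0^+$, the matrix $\mathcal A(\varepsilon^2\operatorname{diag}\kappa,\alpha)$ has an eigenvalue with real part
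$$-\varepsilon^2\frac{\kappa^TD\kappa}{2\,\mathbf 1^T\kappa}+O(\varepsilon^3).$$

*Proof:* Put $s=\varepsilon\sigma$ in (9) and multiply by $\sigma/\varepsilon$. The result is analytic in $(\sigma,\varepsilon)$ near any point $(\sigma_0,0)$ with $\sigma_0\ne0$, and it reads
$$N\sigma^2+\mathbf 1^T\kappa-\varepsilon\,\kappa^TD\kappa/\sigma+O(\varepsilon^2)=0 .$$
At $\varepsilon=0$ there is a simple root $\sigma_0=\mathrm i\sqrt{\mathbf 1^T\kappa/N}$. Its derivative with respect to $\varepsilon$ is $\kappa^TD\kappa/(2N\sigma_0^2)=-\kappa^TD\kappa/(2\,\mathbf 1^T\kappa)$. ∎

Thus copositivity of $D$, meaning $q^TDq\ge0$ for all $q\ge0$, is necessary for stability at all $K$, whatever the value of $\alpha$. The next lemma gives a sufficient condition.

**Lemma 5.** Suppose that there are constants $M_1,M_2>0$ with the following property. For all $K$ and $\operatorname{Re}s\ge0$, the matrix $R=(sK^{-1}+D)^{-1}$ exists and
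$$\|R\|\le M_1,\qquad \|R\mathbf 1\|\,\|R^T\mathbf 1\|\le M_2\operatorname{Re}(\mathbf 1^TR\mathbf 1).$$
If $\alpha\lambda_2>M_1+M_2$, then $\mathcal A(K,\alpha)$ is Hurwitz for all $K$.

*Proof:* The hypothesis implies $\operatorname{Re}(\mathbf 1^TR\mathbf 1)>0$. At $s=0$, this shows that $D$ is regular. For $s\ne0$, put $\chi=1/(\alpha\lambda_2)$. Since $\chi M_1<1$, the matrix
$$\tilde R=(R^{-1}+Y)^{-1}=R-RY(I+RY)^{-1}R$$
exists. Moreover,
$$
|\mathbf 1^T\tilde R\mathbf 1-\mathbf 1^TR\mathbf 1|\le\frac{\chi M_2}{1-\chi M_1}\operatorname{Re}(\mathbf 1^TR\mathbf 1)<\operatorname{Re}(\mathbf 1^TR\mathbf 1).
$$
The left side of (9) therefore has positive real part. ∎

Quadratic Cournot games, in which firms may have different price sensitivities, have Jacobians of the following form. They need not be monotone.

**Theorem 3.** Let $D=\operatorname{diag}\{g_i\}+c\mathbf 1^T$, where $c\ge0$ and $g=\min_ig_i>0$. Put $\Gamma=1+\sqrt N\|c\|/g$. If $\alpha\lambda_2>(\Gamma+\Gamma^2)/g$, then $\mathcal A(K,\alpha)$ is Hurwitz for all $K$.

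*Proof:* For $\operatorname{Re}s\ge0$, set
$$U=(sK^{-1}+\operatorname{diag}\{g_i\})^{-1},\qquad u=U\mathbf 1,\qquad \zeta=1+c^Tu .$$
Then $\|U\|\le1/g$ and $\operatorname{Re}u_i\ge g|u_i|^2$, and the numbers $\operatorname{Im}u_i$ have a common sign. In particular, $\operatorname{Re}\zeta\ge1$ and $|\zeta|\le\Gamma$.

The Sherman–Morrison formula gives $R=(I-Uc\mathbf 1^T/\zeta)U$. Hence $\|R\|\le\Gamma/g$, $\|R\mathbf 1\|\le\Gamma\|u\|$ and $R^T\mathbf 1=u/\zeta$. Finally,
$$
\operatorname{Re}(\mathbf 1^TR\mathbf 1)=\frac{\operatorname{Re}(\mathbf 1^Tu)\operatorname{Re}\zeta+\operatorname{Im}(\mathbf 1^Tu)\operatorname{Im}\zeta}{|\zeta|^2}\ge\frac{g\|u\|^2}{|\zeta|^2}.
$$
Apply Lemma 5 with $M_1=\Gamma/g$ and $M_2=\Gamma^2/g$. ∎

The criterion in Theorem 1 can be checked in polynomial time. With $\alpha$ fixed, no exact test of this kind exists unless P = NP.

**Theorem 4.** Fix rational numbers $\alpha>0$ and $\rho\in(0,1)$. Given a connected graph and a rational matrix $D$, it is coNP-hard to decide whether $\mathcal A(K,\alpha)$ is Hurwitz for all $K$. This remains true for regular lower triangular matrices with positive diagonal that satisfy
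$$\sum_{j\ne i}|D_{ij}|\le\rho D_{ii}\qquad\text{for all }i .$$
The reduction works with any connected communication graph of the required size.

*Proof:* Let $H$ be a graph with $m$ vertices and adjacency matrix $A_H$, and let $2\le r\le m$. Deciding whether $H$ has no independent set of size $r$ is coNP-complete. Following the copositive formulation in [16], define
$$C=(r-\tfrac12)(I+A_H)-\mathbf 1\mathbf 1^T,\qquad B=2I-C/m^2 .$$
Since $|C_{ij}|\le m$, we have $\|C\|\le m^2$ and $I\preceq B\preceq3I$. The absolute row sums of $B$ are at most $3$. With $N=2m$, $h=\lceil3/\rho\rceil$ and $\theta=\lceil272m^5/\alpha\rceil$, set
$$D=\theta\begin{bmatrix}I&0\\-hB&h^2I\end{bmatrix}.$$
This matrix has the required triangular form and dominance. It is regular because $\theta\,\mathbf 1^TD^{-1}\mathbf 1=m+m/h^2+\mathbf 1^TB\mathbf 1/h>0$.

Suppose first that $H$ has an independent set of size $r$. Its indicator $u$ satisfies $u^TCu=-r/2$. Perturb $u$ to a positive vector with $u^TCu<0$. For $\kappa=(u,u/h)$ we have $\kappa^TD\kappa=\theta u^TCu/m^2<0$, and Lemma 4 gives instability.

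Suppose now that there is no such set. The Motzkin–Straus theorem [17] states that the minimum of $u^T(I+A_H)u$ on the standard simplex is the reciprocal of the independence number. Hence, for $u\ge0$,
$$u^TCu\ge\frac{(\mathbf 1^Tu)^2}{2(r-1)}\ge\frac{\|u\|^2}{2m}.$$
With $\gamma=1/(4m^3)$, it follows that
$$
|y^TBu|\le(1-\gamma)(\|u\|^2+\|y\|^2)\qquad(u,y\ge0).\tag{10}
$$
For the upper bound, use $2y^TBu\le u^TBu+y^TBy$. For the lower bound, use $-y^TBu\le y^TCu/m^2\le\|u\|\|y\|$.

Let $S=\operatorname{diag}\{I,hI\}$. For $\operatorname{Re}s\ge0$,
$$
R=\theta^{-1}S^{-1}\begin{bmatrix}U_1&0\\U_2BU_1&U_2\end{bmatrix}S^{-1},
$$
where $U_1$ and $U_2$ are diagonal, with entries $1/(1+s\tau_j)$ for some $\tau_j>0$. Each such entry has modulus at most one and real part at least its squared modulus. Their imaginary parts have a common sign.

Put $y_1=U_1\mathbf 1$, $y_2=U_2\mathbf 1/h$ and $\nu^2=\|y_1\|^2+\|y_2\|^2$. Block multiplication gives
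$$\|R\|\le4/\theta,\qquad \|R\mathbf 1\|\le4\nu/\theta,\qquad\|R^T\mathbf 1\|\le4\nu/\theta,$$
and
$$\theta\,\mathbf 1^TR\mathbf 1=\mathbf 1^Ty_1+\mathbf 1^Ty_2/h+y_2^TBy_1 .$$
The first two terms together have real part at least $\nu^2$. Applying (10) to the real parts and to the imaginary parts of $y_1,y_2$ gives $\operatorname{Re}(y_2^TBy_1)\ge-(1-\gamma)\nu^2$. Thus $\operatorname{Re}(\mathbf 1^TR\mathbf 1)\ge\gamma\nu^2/\theta$, and we may take $M_1=4/\theta$ and $M_2=64m^3/\theta$ in Lemma 5.

Every connected graph has $\lambda_2\ge N^{-2}$. Indeed, a unit vector orthogonal to $\mathbf 1$ has two entries differing by at least $N^{-1/2}$, and the Cauchy–Schwarz inequality applies along a path joining them. Therefore
$$M_1+M_2<68m^3/\theta\le\alpha/(4m^2)\le\alpha\lambda_2,$$
and $\mathcal A(K,\alpha)$ is Hurwitz for all $K$. ∎

**Remark 3.** For the games in Theorem 4, the unconstrained matrix $-KD$ is Hurwitz for every $K$. The difficulty comes entirely from the shared constraint.

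### B. Quadratic Games with Stubborn Players

Stubborn players remove the exceptional case $D\mathbf 1=0$. They also let the network grow while the game among the active players stays the same. This makes monotonicity necessary at every consensus gain.

**Theorem 5.** Let $D\in\mathbb R^{n\times n}$ be the Jacobian of the active players.

(a) Fix a connected graph with $N>n$ nodes and a placement of the active players. Then $\mathcal A(K,\alpha)$ is Hurwitz for all $K$ and $\alpha$ if and only if $D$ is monotone and regular.

(b) Fix any $\alpha>0$. Then $\mathcal A(K,\alpha)$ is Hurwitz for all $K$, all connected graphs with $N>n$ nodes and all placements if and only if $D$ is monotone and regular. If $D$ is not monotone, instability occurs for suitable $K$ on every sufficiently long path, with the active players suitably placed at its ends.

*Proof:* By Lemmas 1 and 2, it remains to produce instability when $D$ is not monotone.

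(a) List the active nodes first and partition $L$ into blocks $L_{ij}$. The block $L_{22}$ is positive definite. For $u\in\mathbb R^n$ with no zero entry, define
$$
M(\beta)=L_{11}+\beta L_{12}(I-\beta L_{22})^{-1}L_{21},\qquad
\Delta(u,\beta)=\operatorname{diag}\{(M(\beta)u)_i/u_i\},
$$
and set $K_0=I-\beta\Delta(u,\beta)$. Eliminating the stubborn coordinates identifies the kernel of $W-I$ with that of $M-\Delta$. In particular, $Wq=q$ for
$$q=\big(u,\ \beta(I-\beta L_{22})^{-1}L_{21}u\big).$$

Let $m(u,\beta)$ be the leading principal minor of order $n-1$ of $M-\Delta$, with $m=1$ if $n=1$. It is a rational function. As $\beta\to\infty$, the matrix $M(\beta)$ tends to $L_{11}-L_{12}L_{22}^{-1}L_{21}$, which is positive semidefinite with kernel spanned by $\mathbf 1$. Hence $m(\mathbf 1,\beta_1)>0$ for some large $\beta_1$.

We can therefore choose $u$ with no zero entry such that $u^TDu<0$ and $m(u,\beta_1)\ne0$. Then $m(u,\cdot)$ has finitely many zeros, so $1$ is a simple eigenvalue of $W$ for all small $\beta>0$. As $\beta\to0$, we have $K_0\to I$ and $p^TDp+\beta q^TLq\to u^TDu<0$. Lemma 3 gives instability.

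(b) Choose $p$ with no zero entry and $p^TDp<0$, and let $K_0=\operatorname{diag}\{|p_i|\}$. On a path with $N$ nodes, place the players with $p_i>0$ at the first nodes and those with $p_i<0$ at the last nodes. For $1\le k<N$, the eigenpairs of the path are
$$
\lambda_{k+1}=4\sin^2\frac{k\pi}{2N},\qquad (v_{k+1})_j=\sqrt{\frac2N}\cos\frac{k\pi(j-1/2)}{N}.
$$
For $0\le k<N$, put $\ell_k=N^2\lambda_{k+1}$ and $\psi_k=\sqrt N E^Tv_{k+1}$. Then $\ell_k\ge4k^2$ and $\|\psi_k\|^2\le2n$. For fixed $k$, as $N\to\infty$, we have $\ell_k\to k^2\pi^2$, and $\psi_k$ tends to a real vector $\phi_k$. The placement gives $\phi_1=\sqrt2\operatorname{sign}(p)$, so $K_0\phi_1=\sqrt2p$.

Set $s=\sigma/N$ and $K=\varepsilon K_0/N$. By (5),
$$
Z(\sigma/N)=\frac{\sigma\psi_1\psi_1^T}{e_1}+Y_N(\sigma),\qquad
Y_N(\sigma)=\sum_{k\ne1}\frac{\sigma\psi_k\psi_k^T}{e_k},
$$
where $e_k=\sigma^2+\alpha\ell_k(1+\sigma/N)$.

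Let $\omega=\pi\sqrt\alpha$, and let $\mathcal B$ be the disc $|\sigma-\mathrm i\omega|\le\omega/10$. On this disc, $|\sigma|^2<12\alpha$, and $|1+\sigma/N|\ge7/8$ for large $N$. Thus $|e_k|\ge\alpha k^2/2$ for $k\ge2$. By dominated convergence, $Y_N$ tends uniformly on $\mathcal B$ to
$$Y_\infty(\sigma)=\sum_{k\ge0,\ k\ne1}\frac{\sigma\phi_k\phi_k^T}{\sigma^2+\omega^2k^2}.$$
The entries of $Y_\infty(\mathrm i\omega)$ are purely imaginary.

For small $\varepsilon$, the matrix $G(\sigma)=\sigma K_0^{-1}/\varepsilon+D+Y_\infty(\sigma)$ is invertible on $\mathcal B$. A Neumann expansion gives
$$
\begin{aligned}
\Phi(\sigma)&:=\sigma^2+\omega^2+\sigma\phi_1^TG(\sigma)^{-1}\phi_1\\
&=\sigma^2+\omega^2+2\varepsilon\sum_i|p_i|-\frac{2\varepsilon^2}{\sigma}p^T(D+Y_\infty(\sigma))p+O(\varepsilon^3).
\end{aligned}
$$
By the implicit function theorem, $\Phi$ has a zero $\sigma_\varepsilon=\mathrm i\omega+O(\varepsilon)$. The imaginary part of the equation $\Phi(\sigma_\varepsilon)=0$ gives
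$$\operatorname{Re}\sigma_\varepsilon=-\varepsilon^2\,p^TDp/\omega^2+O(\varepsilon^3).$$
Fix $\varepsilon$ so small that this is positive and $\sigma_\varepsilon$ lies in the interior of $\mathcal B$.

Let $G_N$ be defined like $G$, with $Y_N$ in place of $Y_\infty$. For large $N$, it is invertible on $\mathcal B$, and $e_1+\sigma\psi_1^TG_N^{-1}\psi_1$ converges uniformly to $\Phi$. By Hurwitz's theorem on zeros of analytic functions, this function has a zero with positive real part for all large $N$. At that zero, $e_1\ne0$ by (6), and
$$\det\big(sK^{-1}+D+Z(s)\big)=\det G_N\cdot\big(1+\sigma\psi_1^TG_N^{-1}\psi_1/e_1\big)=0 .$$
Lemma 1 completes the proof. ∎

## V. Examples

Both examples have two players joined by an edge, so $\lambda_2=2$. Both games are regular and strictly diagonally dominant.

**Example 1.** Let
$$D=\begin{bmatrix}1&0\\-10&20\end{bmatrix},\qquad\kappa=(4,1).$$
Then $\kappa^TD\kappa=-4$. By Lemma 4, for every $\alpha>0$ the gains $K=\varepsilon^2\operatorname{diag}\kappa$ give an eigenvalue with real part $\frac25\varepsilon^2+O(\varepsilon^3)$. With $k_1=k_2$, it suffices that the amplitudes be small and in the ratio $2:1$.

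This game meets the gain conditions of [1, Theorem 2] for every $K$ and every $\alpha>2$. To see this, take $P=K^{-1}\operatorname{diag}\{2,1/10\}$. The matrix $Q=PKD+D^TKP$ has least eigenvalue $3$, and $\|KP\|=2$. Hence
$$\lambda_{\min}(Q)>\tfrac12+\|KP\|,\qquad\alpha\lambda_2>2+\|KP\|.$$
These conditions therefore do not imply stability of the averaged system. The argument in [1] uses $\mu^TL\mu\ge\lambda_2\|\mu\|^2$, which fails for $\mu=\mathbf 1$.

**Example 2.** Let
$$D=\begin{bmatrix}1&0\\10&20\end{bmatrix}.$$
Theorem 3 applies with $(g_1,g_2)=(1,10)$ and $c=(0,10)$. It gives stability for all $K$ when $\alpha\ge123$.

However, $q=(4,-1)$ satisfies $q^TDq=-4$. The construction in Theorem 1 with $\beta=1/20$ gives $K_0=\operatorname{diag}\{15/16,3/4\}$. The eigenvalues of $W$ are $1$ and $63/80$, and $p^TDp+\beta q^TLq=-25/16$. Thus the gains $K=\varepsilon^2K_0$ and $\alpha=\varepsilon^2/20$ give an eigenvalue with real part $\frac{25}{544}\varepsilon^2+O(\varepsilon^3)$.

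By Theorem 5(b), this game is also unstable at $\alpha=123$, for suitable player gains, once the edge is replaced by a long enough chain of stubborn players.

## VI. Conclusions

The averaged GNE seeking algorithm of [1] has been analyzed for scalar strategies, one shared equality constraint and frozen amplitudes. Up to explicit degeneracies, a quadratic game is exponentially stable for all gains on a given connected graph exactly when it is monotone. Monotonicity is also necessary at any fixed consensus gain if arbitrary networks with stubborn players are allowed. Fixing both the network and the consensus gain admits further games, but makes their recognition coNP-hard. The corresponding questions for directed graphs and for several shared constraints are left for future work.
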